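# Last-Iterate Convergence for Constrained MDPs: From Polynomial to Polylogarithmic Rates in a Single Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted constrained Markov decision processes and primal-dual methods that take one entropy-regularized natural policy gradient step per dual update. Without coverage assumptions or instance-dependent constants, the best known last-iterate guarantee for such a method is $\tilde O(\epsilon^{-3.5})$ iterations, due to Lu, Lin, Chen and Vaswani. It requires Slater's condition, a warm start and a final recovery phase. We keep their policy update and replace the dual update by a noisy variable-metric gradient step. With high probability, the last iterate is then $\epsilon$-optimal after a number of iterations that is **polylogarithmic in $1/\epsilon$**, polynomial in the number of constraints, nearly linear in the horizon and independent of the number of states. Only feasibility is assumed, and there is no warm start or recovery phase. We also determine the rate of the algorithm of Lu et al.: it is $\tilde\Theta(\epsilon^{-2})$ for every fixed number of inner steps.

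## 1 Introduction

An agent that maximizes reward must often also respect safety or resource requirements. Constrained Markov decision processes (CMDPs) express these as lower bounds on additional value functions [1]. Primal-dual (PD) methods solve CMDPs by alternating a policy step with a step on the Lagrange multipliers. Their classical guarantees concern an average over all iterates [5], although the policy that one deploys is usually the last.

Last-iterate guarantees are known for two kinds of methods (Table 1). *Bilevel* methods solve an entropy-regularized MDP accurately before each dual update [8, 15]. *Single-loop* methods do not [6]. Lu et al. [10] connect the two by taking $K$ steps of entropy-regularized natural policy gradient (E-NPG) per dual update. Their main theorem gives the rate $\tilde O(\epsilon^{-2-3/2^K})$ without coverage assumptions, which is $\tilde O(\epsilon^{-3.5})$ in the single-loop case $K=1$. This leaves two questions: (i) is a small $K$ really slower, and (ii) must a single-loop method pay a power of $1/\epsilon$ at all?

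| Method | Loops | Rate | Assumptions and caveats |
|---|---|---|---|
| Ying et al. [15] | Two | $\tilde O(\epsilon^{-2})$ | Slater, coverage |
| Li et al. [9] | Two | $\tilde O(\epsilon^{-1})$ | Slater, ergodicity, averaged output |
| Gladin et al. [8] | Two | $O(\ln^2(1/\epsilon))$ | Slater, ergodicity |
| Ding et al. [6], regularized | One | $\tilde O(\epsilon^{-6})$ | Slater |
| Ding et al. [6], optimistic | One | $O(\ln(1/\epsilon))$ | Slater, coverage, instance-dependent constants |
| Lu et al. [10, Theorem 3] | One | $\tilde O(\epsilon^{-5})$ | Slater, recovery phase |
| Lu et al. [10, Theorem 4] | One | $\tilde O(\epsilon^{-3.5})$ | Slater, warm start, recovery phase |
| **Theorems 1 and 2** | One | $\tilde\Theta(\epsilon^{-2})$ | Slater; same updates as [10] |
| **Theorem 3** | One | $O(\ln^4(1/\epsilon)(\ln\ln(1/\epsilon))^2)$ | Feasibility only; randomized |

*Table 1: Number of exact policy gradient evaluations needed for an $\epsilon$-optimal policy, as a function of $\epsilon$.*

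**Contribution 1.** In Section 3, we show that the updates of [10] attain the rate $\tilde O(\epsilon^{-2})$ for every fixed $K\ge1$, from any initial policy and without a recovery phase. A lower bound shows that no constant choice of the dual step-size and regularization parameters improves the exponent.

**Contribution 2.** In Section 4, we prove our main result by changing only the dual update. For $m$ constraints and discount $\gamma$, the last iterate is $\epsilon$-optimal after $m^6/(1-\gamma)$ iterations, up to polylogarithmic factors. The proof uses a tracking bound whose error is relative to the current dual sub-optimality. This bound can fail near the boundaries of certain sublevel sets, and we show that noise keeps the multiplier away from these most of the time.

## 2 Problem Formulation & Background

A CMDP has a finite state space, $A\ge2$ actions, a transition kernel $\mathcal P$, an initial distribution $\rho$ and a discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The reward $r$ and constraint rewards $c_1,\dots,c_m$ take values in $[0,1]$, and the thresholds $b_i$ are nonnegative. For any real reward $\diamond$, let $V^\pi_\diamond$ be the discounted value of the stationary policy $\pi$. The problem is

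$$\max_\pi V_r^\pi(\rho)\quad\text{subject to}\quad V_{c_i}^\pi(\rho)\ge b_i\quad\forall i\in[m].$$

We assume it is feasible and let $\pi^*$ be a solution. For $\epsilon\in(0,1)$, a policy is **$\epsilon$-optimal** if $V_r^\pi(\rho)\ge V_r^{\pi^*}(\rho)-\epsilon$ and $V_{c_i}^\pi(\rho)\ge b_i-\epsilon$ for all $i$. We write $V_c^\pi(\rho)$ for the vector of constraint values. Unmarked norms are Euclidean or spectral.

The soft value $V^\pi_{\diamond,\tau}$ adds $\tau$ times the entropy of $\pi(\cdot|s)$ to the reward at each visited state. For $\lambda\in\mathbb R^m$, put

$$R(\lambda)=r+\sum_i\lambda_ic_i,\qquad V^\pi_\lambda=V^\pi_{R(\lambda),\tau},\qquad Q_\lambda^\pi=R(\lambda)+\gamma\mathcal PV_\lambda^\pi .$$

Let $V^*_\lambda$ and $\pi^*_\lambda$ be the optimal soft value and policy. As in [10], we use E-NPG with step-size $(1-\gamma)/\tau$, which is soft policy iteration [2]:

$$\mathrm{NPG}(\pi,\lambda)(a|s)\ \propto\ \exp\big(Q^\pi_\lambda(s,a)/\tau\big).$$

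For a differentiable convex regularizer $\psi$, define

$$\mathcal L(\pi,\lambda)=V^\pi_\lambda(\rho)-\langle\lambda,b\rangle+\psi(\lambda),\qquad F(\lambda)=\max_\pi\mathcal L(\pi,\lambda).$$

Both are convex in $\lambda$, because $V_\lambda^\pi$ is affine in $\lambda$. Except in Theorem 2, we set

$$\tau=\frac{\epsilon}{4H\ln A},\qquad G=\frac{mH^3}{\tau},$$

so the total entropy bonus lies in $[0,\epsilon/4]$.

## 3 Tight Rates for Inexact Dual Descent

In this section, we assume Slater's condition: some policy has $V_{c_i}^{\pi}(\rho)-b_i=\zeta_i>0$ for all $i$. Let $\zeta=\min_i\zeta_i$ and $\psi(\lambda)=\frac\mu2\|\lambda\|^2$. Starting from $\lambda_0=0$ and a policy $\pi_{-1}$, Algorithm 1 of [10] iterates

$$\begin{aligned}\pi_t&=\text{result of $K$ applications of }\mathrm{NPG}(\cdot,\lambda_t)\text{ to }\pi_{t-1},\\ \lambda_{t+1}&=\mathrm{Proj}_\Lambda\big[(1-\beta\mu)\lambda_t-\beta(V_c^{\pi_t}(\rho)-b)\big],\end{aligned}\tag{1}$$

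where $\Lambda=\prod_i[0,\,2H(1+\tau\ln A)/\zeta_i]$. The proofs for this section are in Appendix A.

### 3.1 Tracking the Value Gap

We measure the lag of the policy by $\Gamma(\pi,\lambda)=\|V^*_\lambda-V^\pi_\lambda\|_\infty$. Its square root controls the gradient bias, is Lipschitz in $\lambda$, and contracts from every initial policy. Below, $\mathcal T_\lambda$ is the soft Bellman optimality operator (Appendix C).

**Lemma 1.** *For every policy $\pi$ and all $\lambda,\lambda'\in\mathbb R^m$:*

*(a) $|V_\diamond^\pi(\rho)-V_\diamond^{\pi^*_\lambda}(\rho)|\le\sqrt{2G\,\Gamma(\pi,\lambda)}$ whenever $\|\diamond\|_\infty\le1$.*

*(b) $\sqrt{\Gamma(\pi,\lambda')}\le\sqrt{\Gamma(\pi,\lambda)}+\sqrt{G/2}\,\|\lambda'-\lambda\|$.*

*(c) If $\pi^+\propto\exp(\hat Q/\tau)$ with $\|\hat Q-Q^\pi_\lambda\|_\infty\le\mathcal E$, then*

$$V^{\pi^+}_\lambda\ge\mathcal T_\lambda V^\pi_\lambda-\frac{H\mathcal E^2}{2\tau},\qquad \Gamma(\pi^+,\lambda)\le\gamma\,\Gamma(\pi,\lambda)+\frac{H\mathcal E^2}{2\tau}.$$

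Taking $\pi=\pi_\lambda^*$ in (b) gives $0\le V^*_{\lambda'}-V^{\pi^*_\lambda}_{\lambda'}\le\frac G2\|\lambda'-\lambda\|^2$. Hence $F$ is differentiable, with $\nabla F(\lambda)=V_c^{\pi^*_\lambda}(\rho)-b+\nabla\psi(\lambda)$. This coverage-free smoothness, with the same constant $G$, is due to [10, Lemma 2].

### 3.2 Matching Upper and Lower Bounds

**Theorem 1.** *Let $U=2H/\zeta$, $\mu=\epsilon/(2U)$ and $\beta=1/(20H^2G)$. For every $K\ge1$ and every $\pi_{-1}$, the iterate $\pi_t$ of (1) is $\epsilon$-optimal for all*

$$t\ \ge\ \frac{320\,mH^7\ln A}{\zeta\epsilon^2}\,\ln\frac{72G^2H(U^2+1)}{\epsilon^2}.$$

*This remains true if each E-NPG step uses a $Q$-function with sup-norm error at most $\mathcal E=\epsilon\sqrt{\tau\mu}/(24GH^2)=\Theta(\epsilon^3)$.*

**Theorem 2.** *Fix $\gamma$, $K\ge1$, $\epsilon\le1/100$, and any $\tau>0$, $\beta>0$, $\mu\ge0$. There is a CMDP with one state, two actions, one constraint and $\zeta=1/2$ on which no iterate $\pi_t$ of (1) with $t\le1/(128\epsilon^2)$ is $\epsilon$-optimal. Further E-NPG steps at $\lambda_t$ leave $\pi_t$ unchanged.*

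**Comparison to prior work.** Theorem 1 removes the term $3/2^K$ from the exponent in [10, Theorem 4], along with the warm start and the recovery phase. It also tolerates $Q$-errors of order $\epsilon^3$, where the function approximation result of [10] needs order $\epsilon^4$. Theorem 2 shows that the exponent 2 is tight, so we next change the dual update.

## 4 Polylogarithmic Rates with a Variable Dual Metric

From now on, we assume only feasibility. We first remove the constraint $\lambda\ge0$, then present the algorithm and its analysis. The proofs are in Appendix B.

### 4.1 Constructing an Unconstrained Dual

Let $\lambda_-=\max(-\lambda,0)$ coordinatewise, and take

$$\psi(\lambda)=\frac\mu2\|\lambda\|^2+\frac\nu2\|\lambda_-\|^2,\qquad \mu=\frac{\epsilon^2}{16H},\qquad\nu=\frac{2mH^2}{\epsilon}.$$

This is double smoothing [3] with a penalty on negative multipliers. Let $\lambda^\circ$ be the unique minimizer of $F$ on $\mathbb R^m$, and put $f=F-F(\lambda^\circ)$.

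**Lemma 2.** *We have $\|\lambda^\circ\|\le8H/\epsilon$, and $\pi^*_{\lambda^\circ}$ is $\epsilon/2$-optimal.*

### 4.2 Algorithm Design

> **Algorithm 1: Primal-dual method with a variable dual metric**
>
> Start from any policy $\pi_{-1}$, with $\lambda_0=0$ and $C_0=NI_m$. For $t=0,\dots,T$:
>
> 1. $\pi_t=\mathrm{NPG}(\pi_{t-1},\lambda_t)$.
> 2. $g_t=V_c^{\pi_t}(\rho)-b+\nabla\psi(\lambda_t)$ and $u_t=C_t^\top g_t/\|C_t^\top g_t\|$, with $u_t=\mathbf e_1$ if $g_t=0$.
> 3. $\lambda_{t+1}=\lambda_t-C_t(\alpha u_t+\sigma\xi_t)$, where $\xi_t$ is drawn independently and uniformly from $\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$.
> 4. $C_{t+1}=e^{1/B}\,C_t\big(I-\frac{\alpha}{1+\alpha}u_tu_t^\top\big)$.
>
> Return $\pi_T$.

**Algorithmic details.** An iteration uses the same evaluations as (1) with $K=1$, plus $O(m^2)$ arithmetic operations. The same rule is applied at every iteration. The multiplier always moves, and the accuracy of the policy is never tested. Without noise, steps 2–4 are Shor's gradient method with space dilation [14], a damped form of the ellipsoid method [12]. For $m=1$, they reduce to noisy sign descent with a geometrically decreasing step-size.

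Fix a failure probability $\delta\in(0,1)$ and let $X=mH\ln(2A)/\epsilon$. For positive integers $n$ and $\ell$, set

$$\begin{gathered}N=e^n,\qquad W=\lceil20Hn\rceil,\qquad\kappa=\frac1{10^9m^3n\ell},\qquad B=\frac W{\kappa^2},\\ T=3nB,\qquad\alpha=\frac{12m}B,\qquad\sigma=\frac1{\sqrt{32\ell B}}.\end{gathered}\tag{2}$$

We need

$$N\ge\max\{(4X)^6,\,T\},\qquad e^\ell\ge24mnT/\delta.\tag{3}$$

Since $T$ is polynomial in $m,H,n,\ell$, condition (3) holds for $n=\lceil c_0\ln(2X/\delta)\rceil$ and $\ell=\lceil c_0\ln(2mHn/\delta)\rceil$, where $c_0$ is a large absolute constant. We use these values.

### 4.3 Theoretical Analysis

Lemma 1 and the tracking bounds of [10] control the lag by the Euclidean length of the dual steps. They guarantee accurate gradients only when these steps have length polynomial in $\epsilon$. Algorithm 1 takes much longer steps, so we ask only that $g_t$ usually point away from the minimizer.

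Let $w_t(y)=C_t^{-1}(y-\lambda_t)$, and let $\mathbb B$ be the closed unit ball. We follow the $2m$ points $\mathcal Y=\{\lambda^\circ\pm N^{-9}\mathbf e_i\}$ until the stopping time

$$t^*=\min\Big\{t:\ t=nB,\ \text{ or }\ \|C_t\|\le N^{-6},\ \text{ or }\ \max_{y\in\mathcal Y}\|w_t(y)\|>1\Big\}.$$

For $i\ge0$, define $\theta_i=2^iN^{-16}$ and $\mathcal Z_i=\{f\le\theta_i\}$. Let $i(t)$ be the least $i$ with $\lambda_t\in\mathcal Z_i$, and put $h=6\kappa$.

- Time $t$ is **valid** if $\langle u_t,w_t(y)\rangle\le0$ for all $y\in\mathcal Y$.
- Time $t$ is **deep** if $\lambda_t+hC_t\mathbb B\subseteq\mathcal Z_{i(t)}$, and **shallow** otherwise.

The first lemma is the tracking bound. Its hypothesis involves only the shape of $F$ in the current metric, and puts no condition on the Euclidean step length.

**Lemma 3.** *With probability at least $1-4nBe^{-\ell}$, time $k+W$ is valid for every deep time $k<t^*$.*

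The noise prevents the multiplier from staying near the boundary of any $\mathcal Z_i$.

**Lemma 4.** *With probability at least $1-64n^2Be^{-\ell}$, every interval of at most $B$ times before $t^*$ contains at most $B/(600m)$ shallow times.*

Together, these lemmas make invalid times rare. The ellipsoid $\lambda_t+C_t\mathbb B$ then retains $\mathcal Y$ while its volume decreases.

**Lemma 5.** *With probability at least $1-\delta$, we have $\|\lambda_t-\lambda^\circ\|\le1/N$ for all $nB\le t\le T$.*

Combining Lemma 5 with Lemmas 1 and 2 gives the main result.

**Theorem 3.** *For every feasible CMDP, every initial policy and all $\epsilon,\delta\in(0,1)$, Algorithm 1 with parameters (2) runs for*

$$T=O\!\left(\frac{m^6\,n^4\ell^2}{1-\gamma}\right),\qquad n=O\!\left(\ln\frac{2m\ln(2A)}{(1-\gamma)\epsilon\delta}\right),\quad \ell=O\!\left(\ln\frac{2mn}{(1-\gamma)\delta}\right)$$

*iterations, where the hidden constants are absolute. With probability at least $1-\delta$, every iterate $\pi_t$ with $T/2\le t\le T$ is $\epsilon$-optimal.*

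**Comparison to prior work.** With the same policy update and the same information per iteration, Theorem 3 replaces the $\tilde O(\epsilon^{-3.5})$ rate of [10] by a polylogarithmic one. Unlike the linear rate of [6], it involves no coverage coefficient, Slater constant or other instance-dependent quantity. To our knowledge, it is the first such guarantee for a single-loop policy gradient method.

The use of cutting planes on the entropy-regularized dual is due to Gladin et al. [8]. Their bilevel method needs fewer evaluations, $\tilde O(mH)$, under Slater's condition and uniform ergodicity. It solves an MDP before every cut, selects the best multiplier, and then solves one more MDP. Theorem 3 shows that a polylogarithmic rate needs none of these steps.

## 5 Conclusion

One E-NPG step per dual update gives the same $\tilde\Theta(\epsilon^{-2})$ rate as exact dual descent. With a noisy variable-metric dual update, it gives a polylogarithmic last-iterate rate for every feasible CMDP. The second result assumes exact evaluations, and its constants are far too large for practical use. Reducing these constants and the factor $m^6$ remains open.

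---

# Supplementary Material

The proofs use two standard results, stated as Facts 1 and 2 in Appendix C.

## A Proofs for Inexact Dual Descent

### A.1 Proof of Lemma 1

Fix a reward $\diamond$ and $x\in\mathbb R$, and let $R'=R(\lambda)+x\diamond$. Write $V'$ for the optimal soft value of $R'$. The optimal soft $Q$-functions of $R'$ and $R(\lambda)$ differ by at most $H|x|\|\diamond\|_\infty$. By Fact 1,

$$\mathcal T^{\pi^*_\lambda}_{R'}V'\ge V'-H^2x^2\|\diamond\|_\infty^2/(2\tau).$$

Iterating gives $V^{\pi^*_\lambda}_{R',\tau}\ge V'-H^3x^2\|\diamond\|_\infty^2/(2\tau)$. Values are affine in the reward, so at every state $s$,

$$0\le V'(s)-V^\pi_{R',\tau}(s)\le\Gamma(\pi,\lambda)+x\big(V_\diamond^{\pi^*_\lambda}(s)-V^\pi_\diamond(s)\big)+\frac{H^3\|\diamond\|_\infty^2}{2\tau}x^2.\tag{4}$$

This quadratic is nonnegative for all $x$, and therefore

$$|V_\diamond^{\pi^*_\lambda}(s)-V^\pi_\diamond(s)|\le\|\diamond\|_\infty\sqrt{2H^3\Gamma(\pi,\lambda)/\tau}.$$

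This proves (a). For (b), insert this bound in (4) with $x=1$ and $\diamond=R(\lambda')-R(\lambda)$, and use $\|\diamond\|_\infty\le\sqrt m\|\lambda'-\lambda\|$.

For (c), let $V=V_\lambda^\pi$ and $\eta=\mathcal E^2/(2\tau)$. Fact 1 gives $\mathcal T_\lambda^{\pi^+}V\ge\mathcal T_\lambda V-\eta\ge V-\eta$. Iterating gives $V_\lambda^{\pi^+}\ge V-H\eta$. Applying $\mathcal T_\lambda^{\pi^+}$ once more yields

$$V_\lambda^{\pi^+}\ge\mathcal T_\lambda V-(1+\gamma H)\eta=\mathcal T_\lambda V-H\eta.$$

The bound on $\Gamma$ follows because $\mathcal T_\lambda$ is a $\gamma$-contraction. ∎

### A.2 Proof of Theorem 1

In this proof, $\lambda^\circ$ minimizes $F$ over $\mathbb R^m_+$ and $\pi^\circ=\pi^*_{\lambda^\circ}$.

*The target.* Evaluating $\mathcal L$ at the Slater policy gives $\sum_i\zeta_i\lambda_i^\circ\le F(\lambda^\circ)\le F(0)\le2H$. Hence $\lambda^\circ\in\Lambda$ and $\|\lambda^\circ\|_1\le U$. The optimality conditions are

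$$V_c^{\pi^\circ}(\rho)-b\ge-\mu\lambda^\circ,\qquad\langle\lambda^\circ,V_c^{\pi^\circ}(\rho)-b\rangle=-\mu\|\lambda^\circ\|^2.$$

The first bounds each violation by $\mu U=\epsilon/2$. The second gives $V_r^{\pi^*}(\rho)\le F(\lambda^\circ)\le V_r^{\pi^\circ}(\rho)+\epsilon/4$. So $\pi^\circ$ is $\epsilon/2$-optimal.

*The policy recursion.* Write $\Gamma_t=\Gamma(\pi_t,\lambda_t)$, $\Delta_t=\|\lambda_{t+1}-\lambda_t\|$ and $x_t=\|\lambda_t-\lambda^\circ\|^2$. Let $q=1-1/(2H)$, so that $\gamma\le q^2$. Lemma 1(b,c) and the inequality $(y+z)^2\le y^2/q+z^2/(1-q)$ give

$$\Gamma_{t+1}\le\gamma\Big(\sqrt{\Gamma_t}+\sqrt{G/2}\,\Delta_t\Big)^2+\frac{H^2\mathcal E^2}{2\tau}\le q\Gamma_t+HG\Delta_t^2+\frac{H^2\mathcal E^2}{2\tau}.\tag{5}$$

*The dual recursion.* We treat $\mathcal L(\pi_t,\cdot)$ as an inexact oracle for $F$, following [4]. It is a quadratic with Hessian $\mu I$. Let $g_t$ be its gradient at $\lambda_t$. Then

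$$\begin{aligned}\langle g_t,\lambda^\circ-\lambda_{t+1}\rangle+\tfrac\mu2(x_t-\Delta_t^2)&=\mathcal L(\pi_t,\lambda^\circ)-\mathcal L(\pi_t,\lambda_{t+1})\\&\le F(\lambda^\circ)-F(\lambda_{t+1})+\Gamma(\pi_t,\lambda_{t+1})\le2\Gamma_t+G\Delta_t^2.\end{aligned}$$

The projection inequality is $x_{t+1}\le x_t-\Delta_t^2+2\beta\langle g_t,\lambda^\circ-\lambda_{t+1}\rangle$. Therefore

$$x_{t+1}\le(1-\beta\mu)x_t+4\beta\Gamma_t-(1-2\beta G-\beta\mu)\Delta_t^2.\tag{6}$$

*Combining the two.* Let $\Phi_t=x_t+16\beta H\Gamma_t$. Since $\mu\le1/4$ and $G\ge2$, we have $2\beta G+\beta\mu+16\beta H^2G\le1$ and $\beta\mu\le1/(4H)$. Adding $16\beta H$ times (5) to (6) gives

$$\Phi_{t+1}\le(1-\beta\mu)\Phi_t+8\beta H^3\mathcal E^2/\tau.$$

Also $\Gamma_0\le2H$, so $\Phi_0\le U^2+1$. Since $1/(\beta\mu)=320mH^7\ln A/(\zeta\epsilon^2)$, the stated $t$ and $\mathcal E$ give

$$\Phi_t\le e^{-\beta\mu t}(U^2+1)+\frac{8H^3\mathcal E^2}{\tau\mu}\le\frac{\epsilon^2}{36G^2H}.$$

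Finally, $\Gamma_t\le\frac54HG\Phi_t$. By Lemma 1(a,b), each reward or constraint value of $\pi_t$ differs from that of $\pi^\circ$ by at most $\sqrt{2G\Gamma_t}+G\sqrt{x_t}\le3G\sqrt{H\Phi_t}\le\epsilon/2$. ∎

### A.3 Proof of Theorem 2

Write $\tilde r=Hr$, $\tilde c=Hc$ and $\tilde\tau=H\tau$. With one state, every E-NPG step at $\lambda_t$ returns $\pi_t\propto\exp((\tilde r+\lambda_t\tilde c)/\tilde\tau)$. Its values are $\langle\pi_t,\tilde r\rangle$ and $\langle\pi_t,\tilde c\rangle$. Let $p_t$ be the probability of action 2. Each instance below has a policy with slack $1/2$, and $\Lambda\supseteq[0,4]$.

*Case 1: $\tilde\tau>4\epsilon$.* Take $\tilde r=(4\epsilon,0)$, $\tilde c=(1,1)$ and $b=1/2$. Then $p_t>1/(1+e)>1/4$, so the reward gap always exceeds $\epsilon$.

*Case 2: $\tilde\tau\le4\epsilon$ and $\beta\le64\epsilon$.* Take $\tilde r=(1,0)$, $\tilde c=(\frac12-2\epsilon,1)$ and $b=1/2$. The violation is at most $2\epsilon$, so $\lambda_t\le128\epsilon^2t\le1$. Action 1 then has advantage at least $0.48$, and $p_t\le e^{-0.12/\epsilon}\le\epsilon$. The violation is $2\epsilon-p_t(\frac12+2\epsilon)>\epsilon$.

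*Case 3: $\tilde\tau\le4\epsilon$ and $\beta>64\epsilon$.* Take $\tilde r=(8\epsilon,0)$, $\tilde c=(0,1)$ and $b=1/4$. The optimal value is $6\epsilon$. If $\lambda_t=0$, then $p_t\le1/(1+e^2)<1/8$, so the violation exceeds $1/8$ and $\lambda_{t+1}\in[8\epsilon,\beta/4]$. It follows that $p_{t+1}\ge1/2$, so the reward is at most $4\epsilon$ and $\lambda_{t+2}=0$. No iterate of this cycle is $\epsilon$-optimal. ∎

## B Proofs for the Variable-Metric Method

### B.1 Proof of Lemma 2

Since $0\le V_{c_i}^{\pi^*}(\rho)-b_i\le H$ and $-Hx+\nu x^2/2\ge-H^2/(2\nu)$,

$$F(\lambda)\ge\mathcal L(\pi^*,\lambda)\ge V_r^{\pi^*}(\rho)-H\|\lambda_-\|_1+\psi(\lambda)\ge V_r^{\pi^*}(\rho)-\frac\epsilon4+\frac\mu2\|\lambda\|^2.\tag{7}$$

As $F(\lambda^\circ)\le F(0)\le H+\epsilon/4$, we get $\frac\mu2\|\lambda^\circ\|^2\le2H$, that is, $\|\lambda^\circ\|\le8H/\epsilon$.

Let $\pi^\circ=\pi^*_{\lambda^\circ}$. Stationarity gives $b-V_c^{\pi^\circ}(\rho)=\nabla\psi(\lambda^\circ)=\mu\lambda^\circ-\nu\lambda^\circ_-$. Each violation is thus at most $\mu\|\lambda^\circ\|\le\epsilon/2$. Since $\langle\lambda,\nabla\psi(\lambda)\rangle=2\psi(\lambda)$,

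$$F(\lambda^\circ)=V_{r,\tau}^{\pi^\circ}(\rho)-\psi(\lambda^\circ)\le V_r^{\pi^\circ}(\rho)+\epsilon/4.$$

With (7), this bounds the reward gap by $\epsilon/2$. ∎

### B.2 Helper Bounds

From (2) and (3),

$$\frac1B\le\alpha\le\frac\sigma4,\qquad\sigma\le\kappa\le10^{-9},\qquad\alpha W=12m\kappa^2\le\frac\kappa4,\qquad h\ge\frac1N,\qquad\gamma^W\le N^{-20}.$$

The quantities $G+\mu+\nu\le7X^4$, $1/\mu\le16X^2$ and $16HG/\epsilon\le64X^5$ are all at most $N$. Strong convexity and smoothness therefore give

$$\frac1{2N}\|\lambda-\lambda^\circ\|^2\le f(\lambda)\le\frac N2\|\lambda-\lambda^\circ\|^2.\tag{8}$$

The entries of $R(\lambda)$ lie in an interval of length $1+\|\lambda\|_1$. Hence, for every $\pi$,

$$\Gamma(\pi,\lambda)\le H(1+\|\lambda\|_1)+1\le N^3\qquad\text{if }\|\lambda-\lambda^\circ\|\le N^2.\tag{9}$$

Put $d_t=\alpha u_t+\sigma\xi_t$ and $M_t=e^{-1/B}(I+\alpha u_tu_t^\top)$. Then

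$$C_{t+1}=C_tM_t^{-1},\qquad\|M_t^{-1}\|\le e^{1/B},\qquad w_{t+1}(y)=M_t\big(w_t(y)+d_t\big).\tag{10}$$

The point $\lambda^\circ$ is a midpoint of two points of $\mathcal Y$. So for $t<t^*$,

$$\|w_t(\lambda^\circ)\|\le1,\qquad\|\lambda_t-\lambda^\circ\|\le\|C_t\|\le N^2,\qquad i(t)\le31n,\tag{11}$$

where the last bound uses $f(\lambda_t)\le N^5$ and $2^{31n}\ge N^{21}$.

The objects $\lambda_t,C_t,\pi_t,u_t$ and the event $\{t<t^*\}$ are determined before $\xi_t$ is drawn. Also $\|\xi_t\|=1$, $\mathbb E\xi_t=0$, and $\mathbb E\langle v,\xi_t\rangle^2=1/m$ for every unit vector $v$.

### B.3 Proof of Lemma 3

Fix $k<nB$. Let $t=k+W$, $\theta=\theta_{i(k)}$ and $\bar\pi=\pi^*_{\lambda_k}$.

*Step 1: a chain of lower bounds on $f$.* We unroll the Bellman operator of $\bar\pi$, as in error propagation arguments for policy iteration [11], but keep $\lambda$ as a variable. For $k\le j\le t$, define

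$$\phi_j(\lambda)=\big\langle\rho,(\mathcal T_\lambda^{\bar\pi})^{t-j}V_\lambda^{\pi_j}\big\rangle-\langle\lambda,b\rangle+\psi(\lambda)-F(\lambda^\circ).$$

The first term is the soft value of following $\bar\pi$ for $t-j$ steps and $\pi_j$ afterwards. It is affine in $\lambda$ and at most $V_\lambda^*(\rho)$. Thus $\phi_j$ is convex and differentiable, $\phi_j\le f$, and $\nabla\phi_t(\lambda_t)=g_t$.

Lemma 1(c) with $\mathcal E=0$ gives $V^{\pi_{j+1}}_{\lambda_{j+1}}\ge\mathcal T^{\bar\pi}_{\lambda_{j+1}}V^{\pi_j}_{\lambda_{j+1}}$. Also, $V^*_{\lambda_k}$ is the fixed point of $\mathcal T^{\bar\pi}_{\lambda_k}$. By monotonicity and contraction,

$$\phi_{j+1}(\lambda_{j+1})\ge\phi_j(\lambda_{j+1}),\qquad\phi_k(\lambda_k)\ge f(\lambda_k)-\gamma^W\Gamma(\pi_k,\lambda_k).\tag{12}$$

*Step 2: concentration.* Let $D_j=\theta-\phi_j(\lambda_j)$. Set $q_j=\frac h{4D_j}C_j^\top\nabla\phi_j(\lambda_j)$ if $D_j>0$ and this vector has norm at most 1. Otherwise set $q_j=0$. This vector is determined before $\xi_j$ is drawn. By (10), $\|C_k^{-1}C_j\|\le e^{W/B}\le2$. Since $\sigma\sqrt{2\ell W}=\kappa/4$, Fact 2 shows that, except with probability $4e^{-\ell}$,

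$$\max_{k\le j'<t}\Big\|\sum_{j=k}^{j'}\sigma C_k^{-1}C_j\xi_j\Big\|\le\frac\kappa2,\qquad\Big|\sum_{j=k}^{t-1}\sigma\langle q_j,\xi_j\rangle\Big|\le\frac\kappa4.\tag{13}$$

A union bound over $k<nB$ gives the stated probability. From now on, assume (13) and that $k<t^*$ is deep.

*Step 3: the start of the chain.* The set $\lambda_k+hC_k\mathbb B$ has diameter $2h\|C_k\|>2N^{-7}$. By (8), $\mathcal Z_0$ has diameter at most $2\sqrt2N^{-7.5}<2N^{-7}$. Hence $i(k)\ge1$, and so $f(\lambda_k)>\theta/2$. By (9), (11) and (12),

$$D_k\le\theta/2+N^{-17}\le0.6\,\theta.$$

*Step 4: propagation.* For $k\le j\le t$, (13) gives $\|C_k^{-1}(\lambda_j-\lambda_k)\|\le2\alpha W+\kappa/2\le\kappa$. Therefore

$$\lambda_j+\tfrac h4C_j\mathbb B\ \subseteq\ \lambda_k+hC_k\mathbb B\ \subseteq\ \{f\le\theta\}.$$

Since $\phi_j$ is convex and at most $\theta$ on this set, $\frac h4\|C_j^\top\nabla\phi_j(\lambda_j)\|\le D_j$. In particular, $D_j\ge0$ and $C_j^\top\nabla\phi_j(\lambda_j)=\frac4hD_jq_j$. By (12) and convexity,

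$$D_{j+1}\le\theta-\phi_j(\lambda_j-C_jd_j)\le D_j\Big(1+\frac4h\langle q_j,d_j\rangle\Big)\le D_j\exp\Big(\frac4h\langle q_j,d_j\rangle\Big).$$

Chaining these bounds and using (13),

$$D_t\le0.6\,\theta\exp\Big(\frac4h\big(\alpha W+\tfrac\kappa4\big)\Big)\le0.6\,e^{1/3}\theta<\tfrac78\theta.$$

*Step 5: validity.* We have shown that $\phi_t(\lambda_t)>\theta/8$. For $y\in\mathcal Y$, (8) gives $f(y)\le N^{-17}/2\le\theta/8$. Hence

$$\langle C_t^\top g_t,w_t(y)\rangle=\langle g_t,y-\lambda_t\rangle\le\phi_t(y)-\phi_t(\lambda_t)\le f(y)-\phi_t(\lambda_t)<0.$$

So time $t$ is valid. ∎

### B.4 Proof of Lemma 4

The argument is a discrete version of Tanaka's formula for local time. Fix $i\le31n$. The set $\mathcal Z_i$ is compact and convex. Define the signed depth of $\lambda_t$ in it by

$$z_t=\min_{\|v\|=1}\ \max_{y\in\mathcal Z_i}\ \langle v,w_t(y)\rangle,$$

and let $v_t$ be a minimizer, chosen before $\xi_t$ is drawn. If $\lambda_t\in\mathcal Z_i$, then $z_t\ge0$. If $z_t\ge h$, then $\lambda_t+hC_t\mathbb B\subseteq\mathcal Z_i$. A shallow time with $i(t)=i$ therefore has $I_t=1$, where $I_t=\mathbf 1\{0\le z_t\le h\}$.

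Since $\lambda^\circ\in\mathcal Z_i$, we have $z_t\ge-\|w_t(\lambda^\circ)\|$. By (10) and (11), $z_t\ge-1$ for $t<t^*$, and $z_{t^*}\ge-3/2$.

*One step.* Let $\omega_t=\langle v_t,\xi_t\rangle$. Testing the minimum that defines $z_{t+1}$ with $M_t^{-1}v_t/\|M_t^{-1}v_t\|$, and using (10) and the symmetry of $M_t$, gives

$$z_{t+1}\le\frac{z_t+\langle v_t,d_t\rangle}{\|M_t^{-1}v_t\|}.$$

The factor $1/\|M_t^{-1}v_t\|$ lies in $[1-\alpha,1+\alpha]$. If $|z_t|\le1$, the numerator has absolute value at most 2, and so

$$z_{t+1}\le z_t+\sigma\omega_t+3\alpha.\tag{14}$$

Let $\chi$ be the $C^1$ function that vanishes on $[2h,\infty)$, equals $(2h-z)^2/(6h)$ on $[-h,2h]$, and is affine on $(-\infty,-h]$. It is nonnegative, convex, nonincreasing and 1-Lipschitz. For every $t<t^*$,

$$\chi(z_{t+1})-\chi(z_t)\ge\sigma\chi'(z_t)\omega_t+I_t\frac{\sigma^2\omega_t^2}{6h}-3\alpha.\tag{15}$$

Indeed, if $z_t>1$, then $\chi(z_t)=\chi'(z_t)=I_t=0$. Otherwise, (14) gives $\chi(z_{t+1})\ge\chi(z_t+\sigma\omega_t)-3\alpha$. When $I_t=0$, convexity gives (15). When $I_t=1$, both $z_t$ and $z_t+\sigma\omega_t$ lie in $[-h,2h]$, where $\chi$ is quadratic.

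*Summation.* The variables

$$Y_t=\mathbf 1\{t<t^*\}\Big(\sigma\chi'(z_t)\omega_t+I_t\frac{\sigma^2}{6h}\big(\omega_t^2-\tfrac1m\big)\Big)$$

are martingale differences with $|Y_t|\le2\sigma$. For a fixed starting time, Fact 2 bounds all their sums over at most $B$ steps by $2\sigma\sqrt{2\ell B}=1/2$ in absolute value, except with probability $2e^{-\ell}$. A union bound over $nB$ starting times and at most $32n$ levels gives the stated probability.

On this event, sum (15) over an interval of at most $B$ times before $t^*$. Since $0\le\chi(z_t)\le2$ for $t\le t^*$,

$$\frac{\sigma^2}{6hm}\sum_tI_t\le2+3\alpha B+\frac12\le39m.$$

Summing over the levels, the interval contains at most

$$32n\cdot\frac{234\,m^2h}{\sigma^2}\le1.44\cdot10^6\,m^2n\ell\kappa B\le\frac B{600m}$$

shallow times. ∎

### B.5 Proof of Lemma 5

Work on the events of Lemmas 3 and 4. If $t<t^*$ is invalid, then either $t<W$ or $t-W$ is shallow. Every interval of at most $B$ times before $t^*$ therefore contains at most $W+B/(600m)\le B/(300m)$ invalid times.

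*Step 1: the points of $\mathcal Y$ stay in the ellipsoid.* Fix $y\in\mathcal Y$ and $t<t^*$. Write $w_t=w_t(y)$ and $p=\langle u_t,w_t\rangle\in[-1,1]$. By (10),

$$e^{1/B}w_{t+1}=w_t+\big[\alpha(1+p)u_t+\sigma\xi_t+\alpha\langle u_t,d_t\rangle u_t\big].$$

The bracket has norm at most $\sigma+3\alpha\le2\sigma$, and $2\alpha\|d_t\|\le\sigma^2$. Moreover, $p(1+p)\le2$ always, and $p(1+p)\le0$ at valid times. Expanding the square gives

$$e^{2/B}\|w_{t+1}\|^2\le\|w_t\|^2+4\alpha\mathbf 1\{t\text{ invalid}\}+2\sigma\langle w_t,\xi_t\rangle+5\sigma^2.$$

Hence, for $t\le t^*$,

$$\|w_t\|^2\le\|w_0\|^2+\sum_{j<t}e^{-2(t-j)/B}\Big(4\alpha\mathbf 1\{j\text{ invalid}\}+2\sigma\langle w_j,\xi_j\rangle\mathbf 1\{j<t^*\}+5\sigma^2\Big).$$

We bound the four contributions.

- By Lemma 2, $\|w_0\|^2\le(8X+1)^2/N^2\le1/4$.
- Splitting the past into intervals of length $B$, the invalid times contribute at most $4\alpha\cdot\frac B{300m}\cdot\frac1{1-e^{-2}}\le1/5$.
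- For fixed $t$ and $y$, the noise terms are martingale differences whose squared bounds sum to at most $4\sigma^2\sum_{j\ge1}e^{-4j/B}\le\sigma^2B$. By Fact 2, they contribute at most $\sigma\sqrt{2\ell B}=1/4$. This holds for all $1\le t\le nB$ and all $y\in\mathcal Y$, except with probability $4mnBe^{-\ell}$.
- The last terms contribute at most $5\sigma^2B/2\le5/64$.

These add up to less than 1, so $\|w_{t^*}(y)\|<1$ for every $y\in\mathcal Y$. By (3), the total failure probability is at most

$$(4+64n+4m)\,nB\,e^{-\ell}\le24mnTe^{-\ell}\le\delta.$$

*Step 2: the ellipsoid becomes small.* Subtracting the vectors $w_{t^*}(\lambda^\circ\pm N^{-9}\mathbf e_i)$ gives $\|C_{t^*}^{-1}\mathbf e_i\|\le N^9$. By Hadamard's inequality, $\det C_{t^*}^{-1}\le N^{9m}$. On the other hand, $B\ln(1+\alpha)>11m$, so

$$\det C_{nB}^{-1}=N^{-m}\big(e^{-m/B}(1+\alpha)\big)^{nB}>N^{9m}.$$

Thus $t^*<nB$. The only remaining reason for stopping is $\|C_{t^*}\|\le N^{-6}$. Since $\|w_{t^*}(\lambda^\circ)\|\le1$, we also have $\|\lambda_{t^*}-\lambda^\circ\|\le N^{-6}$.

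*Step 3: the multiplier stays close.* For $t^*\le t\le T$, (10) gives $\|C_t\|\le e^{T/B}N^{-6}=N^{-3}$. Since $\|d_t\|\le1$ and $T\le N$,

$$\|\lambda_t-\lambda^\circ\|\le N^{-6}+TN^{-3}\le1/N.\qquad∎$$

### B.6 Proof of Theorem 3

By (2), $T=3nW/\kappa^2=O(m^6Hn^4\ell^2)$. Work on the event of Lemma 5 and let $y_t=\sqrt{\Gamma(\pi_t,\lambda^\circ)}$. For $nB<t\le T$, applying parts (b), (c) and (b) of Lemma 1 in turn gives

$$y_t\le\sqrt{\gamma\,\Gamma(\pi_{t-1},\lambda_t)}+\frac{\sqrt{G/2}}N\le\sqrt\gamma\,y_{t-1}+\frac{\sqrt{2G}}N.$$

We have $y_{nB}\le N^{3/2}$ by (9). Also $T/2\ge nB+W$ and $1/(1-\sqrt\gamma)\le2H$. Hence, for $T/2\le t\le T$,

$$\sqrt{2G}\,y_t\le\sqrt{2G}\,N^{-10}N^{3/2}+\frac{4HG}N\le\frac\epsilon4+\frac\epsilon4.$$

By Lemma 1(a), the reward and constraint values of $\pi_t$ are within $\epsilon/2$ of those of $\pi^*_{\lambda^\circ}$. That policy is $\epsilon/2$-optimal by Lemma 2, so $\pi_t$ is $\epsilon$-optimal. ∎

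## C External Results

For a reward $R$ and a value vector $V$, let $Q=R+\gamma\mathcal PV$ and define

$$(\mathcal T_R^\pi V)(s)=\sum_a\pi(a|s)\big(Q(s,a)-\tau\ln\pi(a|s)\big),\qquad(\mathcal T_RV)(s)=\tau\ln\sum_ae^{Q(s,a)/\tau}.$$

We use the subscript $\lambda$ when $R=R(\lambda)$.

**Fact 1** (soft Bellman operators [7]). *Both operators are monotone $\gamma$-contractions in the sup norm, and adding a constant $x$ to $V$ adds $\gamma x$ to their outputs. Their fixed points are $V^\pi_{R,\tau}$ and the optimal soft value, respectively. Moreover,*

$$(\mathcal T_RV-\mathcal T_R^\pi V)(s)=\tau\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\mathrm{softmax}(Q(s,\cdot)/\tau)\big)\ge0.$$

*In particular, the optimal soft policy is the softmax of the optimal $Q$-function divided by $\tau$. If $\pi\propto\exp(\hat Q/\tau)$, then $\mathcal T_R^\pi V\ge\mathcal T_RV-\|\hat Q-Q\|_\infty^2/(2\tau)$.*

For the last claim, put $Z=(Q-\hat Q)(s,\cdot)/\tau$. The divergence equals $\ln\mathbb E_\pi e^Z-\mathbb E_\pi Z$, which is at most $\|Z\|_\infty^2/2$ by Hoeffding's lemma. Lu et al. [10] use Hoeffding's lemma in the same way.

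**Fact 2** (Pinelis [13, Theorem 3.5]). *Let $Y_1,\dots,Y_J$ be martingale differences in a Euclidean space, with $\|Y_j\|\le\beta_j$ for constants $\beta_j$. For every $\ell>0$,*

$$\Pr\Big[\max_{j\le J}\|Y_1+\dots+Y_j\|>\sqrt{2\ell\textstyle\sum_j\beta_j^2}\Big]\le2e^{-\ell}.$$
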